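\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Jet}{\mathsf J}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Optimal $\widetilde\Theta(\sqrt{d/r})$ complexity of flow-based sampling\\ with derivatives of order $r$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
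\maketitle

\begin{abstract}
We determine how much higher-order information can shorten flow-based sampling in $\R^d$. A query of order $r$ returns the exact derivatives of orders $1,\dots,r$ of the log-density at one point and one noise level. Thus $r=1$ gives the velocity field, and $r=2$ adds its Jacobian. For Gaussian-smoothed data under a moment bound, the optimal number of queries is $\sqrt{d/r}$ up to logarithmic factors. This holds for every $1\le r\le d$, under the Wasserstein metric and in total variation.

The upper bound comes from two distribution-free inequalities for the rate at which posterior weights change along the F\"ollmer flow. The lower bound applies to every randomized adaptive sampler and uses targets with Gaussian tails. The same targets can be sampled with $O(\log d)$ evaluations of their density, so densities can be exponentially more useful than exact scores.
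\end{abstract}

\section{Introduction}
Diffusion models~\citep{song} and flow-based models~\citep{lipman,liu} turn Gaussian noise into data by integrating a learned vector field. Their cost is usually measured by the number of evaluations of this field. Since the field is a differentiable program, a sampler can also use its Jacobian and its higher derivatives, as Taylor-type solvers do~\citep{genie}.

\citet{mengwang} prove that Euler's method for the F\"ollmer flow reaches Wasserstein error $\epsilon_0$ in $O(\sqrt d/\epsilon_0)$ steps under a Gaussian tail assumption. They argue that the factor $\sqrt d$ is intrinsic, and they leave higher-order integrators as an open direction. Recent work extends the rate $\widetilde O(\sqrt d)$ to general data~\citep{settling,wangzhang}. The matching lower bound~\citep{xunprice} concerns first-order queries and hides information in the error of the score. It does not say what can be done with the true field or with its derivatives. In convex optimization, each additional order improves the exponent of the optimal rate~\citep{arjevani}, and one might expect the same here.

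\textbf{Our main result} is that the optimal number of exact queries of order $r$ is
\[
\widetilde\Theta\big(\sqrt{d/r}\,\big),\qquad 1\le r\le d .
\]
No method of fixed order improves the exponent $1/2$, even after perfect training. Methods of growing order do pass the $\sqrt d$ barrier, and they save a factor $\sqrt r$ up to logarithms.

\subsection{Related work}
\underline{Convergence bounds}
Under a moment assumption, \citet{benton} and \citet{ccdr} obtain complexity nearly linear in $d$. \citet{settling} and \citet{wangzhang} reduce it to $\widetilde O(\sqrt d)$. These two papers are the closest to our upper bound. We take two ideas from them: injecting a small amount of noise, and adapting steps to the Frobenius norm of the posterior covariance. Their analyses, like those of \citet{gatmiry} and \citet{gaojiao}, use local polynomial approximation of the velocity or the trajectory. We instead approximate the posterior measure, by expanding the numerator and denominator of Bayes' formula separately.

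\noindent\underline{Lower bounds}
The Gaussian example of \citet{gaonguyenzhu} concerns a particular discretization. \citet{xunprice} treat arbitrary samplers. They hide a window of noise levels of width about $d^{-1/2}$ by means of a random code, and we borrow this idea. Their bound becomes trivial as the permitted score error tends to zero. The lower bounds of \citet{settling} and \citet{wangzhang} also require the sampler to allow for errors. The latter paper ends by asking whether a search over nearly $\sqrt d$ levels can still be forced when the scores are known to be exact. \citet{jliu} studies exact scores for Gaussian targets. Our construction exploits the known insensitivity of scores to the weights of separated components~\citep{wenliang}. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\caption{Numbers of queries in dimension $d$, at fixed accuracy.}\label{tab}
\begin{center}
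\begin{tabular}{llll}
\bf Target & \bf Oracle & \bf Complexity & \bf Result\\ \hline\\[-2mm]
Gaussian tail, bounded constants & velocity & $O(\sqrt d)$ & \citet{mengwang}\\
bounded plus noise & inexact score & $\widetilde\Omega(\sqrt d)$ & \citet{xunprice}\\
second moment plus noise & inexact score & $\widetilde O(\sqrt d)$ & \citet{settling}\\
second moment plus noise & exact, order $r\le d$ & $\widetilde O(\sqrt{d/r})$ & Thm.~\ref{upper}, Prop.~\ref{cited}\\
Gaussian tail, constants as in \eqref{gtail} & exact, order $r$ & $\widetilde\Omega(\sqrt{d/r})$ & Thm.~\ref{lower}
\end{tabular}
\end{center}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item For arbitrary data, we bound exponential moments of the rate at which the posterior changes along the flow (Theorem~\ref{reg}).
\item We construct a sampler with $O((1+\sqrt{d/r})\log(d/\epsilon))$ expected queries once $r$ exceeds a multiple of $\log(d/\epsilon)$, for polynomially bounded data scales (Theorem~\ref{upper}).
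\item We prove that every sampler needs $\Omega(\sqrt{d/(r\log d)})$ exact queries, even for a Wasserstein error of order $\sqrt d$ (Theorem~\ref{lower}). The same family separates density queries from score queries exponentially (Proposition~\ref{energy}).
\end{itemize}

\section{Flow-based Model}
Let $Z\sim P$ be the data and let $\cN$ be an independent standard Gaussian vector in $\R^d$. Write $G_u$ for the density of $\sqrt u\,\cN$, and put $P_u=P*G_u$. The target is $P_{\gamma^2}$, where $\gamma>0$ is an early stopping level or an intrinsic smoothing of the data.

\paragraph{F\"ollmer flow}
For $X\sim P_{\gamma^2}$ independent of $\cN$, the F\"ollmer flow has the marginals of $tX+\sqrt{1-t^2}\,\cN$. Its velocity is
\[
V(t,x)=\frac xt+\frac1{t^2}\nabla\log P_u\Big(\frac xt\Big),\qquad u=\gamma^2+\frac{1-t^2}{t^2}.
\]
The velocities of the $1$-rectified flow and of the probability flow ODE are also explicit transforms of $\nabla\log P_u$. One oracle therefore covers all three.

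\begin{definition}[Oracle of order $r$]
A query is a pair $(x,u)\in\R^d\times[\gamma^2,\infty)$. Its answer is the exact list
$(\partial_x^\alpha\log P_u(x))_{1\le|\alpha|\le r}$.
A sampler is a measurable randomized procedure that makes adaptive queries and outputs $\widehat X\in\R^d$. Only queries are counted.
\end{definition}

By the heat equation, a time derivative can be computed at the price of two space derivatives.

\paragraph{Posterior along the flow}
Let $q_\tau$ be the density of $e^\tau Z+\cN$. Let $\nu_{\tau,x}$ be the law of $Z$ given $e^\tau Z+\cN=x$, and let $\av{\cdot}$ denote its expectation. Define
\begin{equation}\label{defs}
g(z)=x-e^\tau z,\qquad \bar g=\av g,\qquad H=\av{gg^T}-\bar g\bar g^T,\qquad R(z)=\Tr H-g\cdot(g-\bar g).
\end{equation}
After the change of time $e^\tau=t/\sqrt{1-t^2}$ and a dilation, the F\"ollmer flow of $P$ is
\begin{equation}\label{flow}
\dot x=x-\bar g .
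\end{equation}
Along this flow $\dot g=g-\bar g$. Hence $R(z)$ is the logarithmic growth rate of the posterior weight of $z$, and $\av R=0$. We also have
\begin{equation}\label{mgf}
\log\av{e^{b\cdot g}}=\log q_\tau(x-b)-\log q_\tau(x)+|b|^2/2 .
\end{equation}
So one query of order $r$ determines all posterior moments of degree at most $r$.

\paragraph{General Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change from line to line. A random vector inside $\TV$ or $W_p$ stands for its law.

\section{Main results}
We first state the regularity estimates, then the sampler built on them, and then the lower bound. All proofs are in Appendix~\ref{proofs}.

\subsection{Regularity of the posterior along the flow}
\begin{assumption}[Second moment]\label{mom}
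$\E|Z|^2\le M_2$ for a known $M_2<\infty$.
\end{assumption}

\begin{theorem}[Regularity of posterior weights]\label{reg}
Let Assumption~\ref{mom} hold, and let $\E$ average over $x\sim q_\tau$.
\begin{itemize}
\item[(i)] For every $\tau$ and every $\lambda\ge0$,
\[
\E\Big\langle\exp\Big(\lambda R-\tfrac{\lambda^2}2\big(|g-\bar g|^2+\|H\|_F^2\big)\Big)\Big\rangle\le1 .
\]
\item[(ii)] For every interval $I$ of length $T\ge1$ and every $|\lambda|\le1/8$,
\[
\int_I\E\log\av{e^{\lambda R}}\,d\tau\le12\lambda^2dT,\qquad \int_I\E\|H\|_F^2\,d\tau\le4dT .
\]
\end{itemize}
\end{theorem}

The bound on $\|H\|_F^2$ is known~\citep{benton}, and here it is a by-product. The exponential bounds say that, on average in time, $R$ behaves like a sub-Gaussian variable of variance $d$. This explains the rate. A set of posterior mass $e^{-r}$ changes its log-mass at speed about $\sqrt{rd}$, so it remains negligible for a time about $\sqrt{r/d}$. Moments of degree $r$ describe the evolution of the remaining mass.

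\subsection{Convergence of a sampler of order $r$}\label{sampler}
Fix $\gamma,\epsilon\in(0,1]$. Put $\Theta=C_1d(1+M_2)/(\gamma\epsilon)$ with a large absolute constant $C_1$, and assume $r\ge200\log\Theta$. Let $n$ be the largest multiple of $8$ not exceeding $\min\{r/2,\,d+100\log\Theta\}$. Set
\[
D=d+n,\qquad h=\Theta^{-16},\qquad \eta=h^{5/2},\qquad \varsigma^2=1-e^{-2\eta},\qquad J=\lceil h^{-1}\log\Theta\rceil+1 .
\]
Draw $\tau_J$ uniformly from $[\log\frac1\gamma,\log\frac1\gamma+h]$, and put $\tau_j=\tau_J-(J-j)h$. Starting from a standard Gaussian $x_0$, the sampler runs
\begin{equation}\label{euler}
x_{j+1}=e^hx_j-h\widehat g_j+\varsigma\cN_j,\qquad 0\le j<J,
\end{equation}
and outputs $e^{-\tau_J}x_J+(\gamma^2-e^{-2\tau_J})^{1/2}\cN_J$. The $\cN_j$ are independent standard Gaussian vectors. A subscript $j$ on the quantities in \eqref{defs} refers to $(\tau_j,x_j)$.

Most steps make no query. Let $i$ be the last index at which a query was made, starting with a query at $i=0$. The posterior $\nu_j$ is proportional to $e^{\phi}\nu_i$, where $\phi$ is the quadratic polynomial
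\[
\phi=\tfrac12(|g_i|^2-|g_j|^2)-\tfrac12\av{|g_i|^2-|g_j|^2}_i .
\]
At step $j$ the sampler tests whether
\begin{equation}\label{tests}
h\sum_{k=i}^{j-1}\widehat a_k\le\frac1{16}\qquad\text{and}\qquad\av{\phi^n}_i\le(e^{-10}n)^n .
\end{equation}
If either test fails, it makes a query at $(\tau_j,x_j)$ and resets $i=j$, so that $\phi=0$. It then computes
\[
[f]=\frac{\av{f\,\mathsf T(\phi)}_i}{\av{\mathsf T(\phi)}_i},\qquad
\widehat g_j=[g_j],\qquad \widehat H_j=[g_jg_j^T]-\widehat g_j\widehat g_j^T,\qquad
\widehat a_j=\frac{\|\widehat H_j\|_F+8\sqrt D}{\sqrt n},
\]
where $\mathsf T(t)=\sum_{l\le n/4}t^l/l!$. This polynomial is positive because $n/4$ is even. All these operations use only moments of $\nu_i$ of degree at most $2n\le r$.

\begin{theorem}[Upper bound]\label{upper}
Let Assumption~\ref{mom} hold and let $r\ge200\log\Theta$. Put $\bar N=C(1+\sqrt{d/r})\log\Theta$ with $C$ large enough. Run the sampler above, and output $0$ if it would exceed $4\bar N/\epsilon$ queries. Then $\TV(\widehat X,P_{\gamma^2})\le\epsilon$, and the expected number of queries is at most $5\bar N$.
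\end{theorem}

\subsection{Lower bound for targets with Gaussian tails}
\begin{theorem}[Lower bound]\label{lower}
There are absolute constants $c,C_0>0$ such that, for every large $d$, there is a family $\mathcal F_d$ of targets $P_{1/3}$ with the following properties.
\begin{itemize}
\item[(i)] Each target has $\E|Z|^4\le C_0d^2$. Its density is $e^{-|x|^2/2+\psi(x)}$, where $\psi$ is smooth and periodic, and
\begin{equation}\label{gtail}
\sup|\nabla\psi|^2+\sup\|\nabla^2\psi\|\le C_0d .
\end{equation}
\item[(ii)] Let $r\ge1$. Suppose that a sampler makes at most $c\sqrt{d/(r\log d)}$ expected queries of order $r$ on every target in $\mathcal F_d$. Then for some $\mu\in\mathcal F_d$,
\[
\TV(\widehat X,\mu)\ge0.8,\qquad W_2(\widehat X,\mu)\ge W_1(\widehat X,\mu)\ge\sqrt d/2000 .
\]
\end{itemize}
\end{theorem}

The hard targets consist of Gaussian shells around a known periodic set of centres. Almost all the mass lies at one unknown radius. The smaller shells are reweighted so that, away from this radius, the heavy shell multiplies the smoothed density by a nearly constant factor. Logarithmic derivatives do not see a constant factor. Exact answers could still reveal the small remainder. We show that a random polynomial perturbation of the shells masks it at all query points simultaneously.

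\begin{proposition}[Densities versus scores]\label{energy}
Every $\mu\in\mathcal F_d$ can be sampled with total variation error $O(1/d)$ from $O(\log d)$ evaluations of its unnormalized density.
\end{proposition}

\subsection{Optimal complexity and bounded support}
\begin{corollary}[Optimal complexity]\label{optimal}
Let $d$ be large and $1/d\le\epsilon_0\le\sqrt d/3000$. Let $N_r$ be the least worst-case expected number of order-$r$ queries that gives $W_2$ error at most $\epsilon_0$ for all targets $P_{1/3}$ with $\E|Z|^4\le C_0d^2$. For all $1\le r\le d$,
\[
c\sqrt{\frac d{r\log d}}\ \le\ N_r\ \le\ C\sqrt{\frac dr}\,\log^7d .
\]
For $r\ge C\log d$, the factor $\log^7d$ can be replaced by $\log d$. The same bounds hold for any total variation tolerance in $[1/d,1/2]$.
\end{corollary}

For $r<C\log d$, the upper bound is that of \citet{settling}. Everything else is proved here.

\begin{corollary}[Bounded support]\label{bounded}
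Suppose $|Z|\le R_0$ almost surely, and let $\epsilon_0\in(0,1]$ and $\Lambda=\log(2d(1+R_0)/\epsilon_0)$. If $r\ge C\Lambda$, then $C(1+\sqrt{d/r})\Lambda$ expected queries at levels $u\ge\epsilon_0^2/(4d)$ give $W_2(\widehat X,P)\le\epsilon_0$.
\end{corollary}

\begin{remark}[Scope]
These results count exact queries. An answer of order $r$ has $\binom{d+r}r-1$ entries, so Theorem~\ref{upper} is not a claim about running time or about inexact derivatives. The constants in \eqref{gtail} grow with $d$, at the rate that \citet{mengwang} obtain for smoothed data in a ball of radius $\sqrt d$. We do not claim the lower bound for dimension-free constants or for compactly supported data.
\end{remark}

Open questions are collected in Appendix~\ref{conclusion}.

\begin{thebibliography}{99}\small
\bibitem[Arjevani et al.(2019)]{arjevani} Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Mathematical Programming}, 178, 2019.
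\bibitem[Barbier(2021)]{barbier} J. Barbier. Overlap matrix concentration in optimal Bayesian inference. \emph{Information and Inference}, 10, 2021.
\bibitem[Benton et al.(2024)]{benton} J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.
\bibitem[Chen et al.(2026a)]{settling} F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
\bibitem[Chen et al.(2026b)]{ccdr} F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
\bibitem[Dockhorn et al.(2022)]{genie} T. Dockhorn, A. Vahdat, K. Kreis. GENIE: Higher-order denoising diffusion solvers. \emph{NeurIPS}, 2022.
\bibitem[Gao et al.(2025)]{gaonguyenzhu} X. Gao, H. M. Nguyen, L. Zhu. Wasserstein convergence guarantees for a general class of score-based generative models. \emph{JMLR}, 26, 2025.
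\bibitem[Gao and Jiao(2026)]{gaojiao} Y. Gao, Y. Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978, 2026.
\bibitem[Gatmiry et al.(2026)]{gatmiry} K. Gatmiry, S. Chen, A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708, 2026.
\bibitem[Kergin(1980)]{kergin} P. Kergin. A natural interpolation of $C^K$ functions. \emph{Journal of Approximation Theory}, 29, 1980.
\bibitem[Lipman et al.(2023)]{lipman} Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. \emph{ICLR}, 2023.
\bibitem[Liu(2026)]{jliu} J. Liu. Smoothed score queries and the complexity of sampling. arXiv:2605.27769, 2026.
\bibitem[Liu et al.(2023)]{liu} X. Liu, C. Gong, Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. \emph{ICLR}, 2023.
\bibitem[Meng and Wang(2025)]{mengwang} X. Meng, Z. Wang. Pathway to $O(\sqrt d)$ complexity bound under Wasserstein metric of flow-based models. arXiv preprint, December 2025.
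\bibitem[Micchelli(1980)]{micchelli} C. A. Micchelli. A constructive approach to Kergin interpolation in $\R^k$: multivariate B-splines and Lagrange interpolation. \emph{Rocky Mountain Journal of Mathematics}, 10, 1980.
\bibitem[Song et al.(2021)]{song} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem[Traub et al.(1988)]{traub} J. F. Traub, G. W. Wasilkowski, H. Wo\'zniakowski. \emph{Information-Based Complexity}. Academic Press, 1988.
\bibitem[\"Ust\"unel and Zakai(2000)]{ustunel} A. S. \"Ust\"unel, M. Zakai. \emph{Transformation of Measure on Wiener Space}. Springer, 2000.
\bibitem[Wang and Zhang(2026)]{wangzhang} S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
\bibitem[Wenliang and Kanagawa(2020)]{wenliang} L. K. Wenliang, H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.
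\bibitem[Xun and Price(2026)]{xunprice} Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Statements of Referenced Theorems}
\begin{proposition}[\citealp{settling}, Theorem 1.1, with exact scores and trade-off parameter $d^{-1/2}$]\label{cited}
Let $\E|Z|^2\le d$ and $\gamma,\epsilon\in(0,1)$. There is a sampler that makes at most $C\sqrt d\log^6(2d/(\gamma\epsilon))$ queries of order $1$ and satisfies $\TV(\widehat X,P_{\gamma^2})\le\epsilon$.
\end{proposition}

\begin{proposition}[\citealp{kergin,micchelli}]\label{kerg}
Let $f$ be smooth on $\R^d$, and let $z_0,\dots,z_{m-1}$ be points, with repetitions allowed. Define the polynomial
\[
\mathcal Kf(z)=\sum_{l=0}^{m-1}\int_{\Sigma_l}D^lf\Big(\sum_{i=0}^lt_iz_i\Big)[z-z_0,\dots,z-z_{l-1}]\,dt ,
\]
where $\Sigma_l$ is the standard simplex, of total mass $1/l!$. Then $f(z)-\mathcal Kf(z)$ equals the same integral with $l=m$ and $z_m=z$. In particular, at a point listed $r+1$ times, $f$ and $\mathcal Kf$ have the same derivatives up to order $r$.
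\end{proposition}

\section{Proofs}\label{proofs}
\subsection{Proof of Theorem~\ref{reg}}
Part (i) uses the classical change of variables for monotone shifts of Gaussian measure~\citep{ustunel}. Part (ii) averages a convexity bound over the noise level, in the spirit of overlap concentration in Bayesian inference~\citep{barbier}. Under $\E\av\cdot$, the pair $(z,g)$ has the law of $(Z,\cN)$.

\emph{(i)} Fix $z$, and regard $v=g-\bar g$ as a function of $g$ through $x=e^\tau z+g$. By \eqref{mgf}, its Jacobian is $H\succeq0$. Thus $g\mapsto g+\lambda v$ is injective, and
\[
1\ge\int G_1(g+\lambda v)\det(I+\lambda H)\,dg
=\int e^{-\lambda g\cdot v-\lambda^2|v|^2/2}\det(I+\lambda H)\,G_1(g)\,dg .
\]
Use $\log\det(I+\lambda H)\ge\lambda\Tr H-\lambda^2\|H\|_F^2/2$ and integrate over $z$.

\emph{(ii)} Put $K(b)=\log\av{e^{b\cdot(g-\bar g)}}\ge0$ and $S(b)=K(b)+K(-b)$. The function $S$ is convex and even. By \eqref{mgf},
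\[
S(b)=\log q_\tau(x-b)+\log q_\tau(x+b)-2\log q_\tau(x)+|b|^2 .
\]
Let $\mathcal I(\tau)$ be the mutual information between $Z$ and $e^\tau Z+\cN$. The differential entropy of $e^\tau Z+t\cN$ is
\[
\mathsf h(t)=\tfrac d2\log(2\pi et^2)+\mathcal I(\tau-\log t).
\]
Both $\mathcal I$ and $\mathsf h$ are nondecreasing, so $\mathcal I$ is $d$-Lipschitz. Nonnegativity of relative entropy gives $\E\log q_\tau(e^\tau Z+t\cN)\le-\mathsf h(t)$, with equality at $t=1$. All these terms are finite by Assumption~\ref{mom}. For $0<a\le1/4$ we obtain
\[
\E\av{S(ag)}\le a^2d+2\mathsf h(1)-\mathsf h(1-a)-\mathsf h(1+a)
\le3a^2d+2\mathcal I(\tau)-\mathcal I(\tau+a)-\mathcal I(\tau-a).
\]
Over $I=[\tau_-,\tau_+]$, the last three terms integrate to
\[
\int_0^a\big(\mathcal I(\tau_+-t)-\mathcal I(\tau_++t)+\mathcal I(\tau_-+t)-\mathcal I(\tau_--t)\big)\,dt\le a^2d .
\]
Hence $\int_I\E\av{S(ag)}\,d\tau\le4a^2dT$ for $|a|\le1/4$. Divide by $a^2$ and let $a\to0$. Since $\av{g^THg}\ge\|H\|_F^2$, Fatou's lemma gives the second claim.

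For the first claim, write $R=\bar g\cdot(g-\bar g)-(|g|^2-\av{|g|^2})$ and take $a=2\lambda$. By Cauchy--Schwarz,
\[
2\log\av{e^{\lambda R}}\le K(a\bar g)+a\av{|g|^2}+\log\av{e^{-a|g|^2}} .
\]
Convexity gives $K(a\bar g)\le S(a\bar g)\le\av{S(ag)}$. By Jensen's inequality, the other two terms have total expectation at most $ad-\frac d2\log(1+2a)\le2a^2d$. The integral is therefore at most $3a^2dT=12\lambda^2dT$. \qed

\subsection{Proof of Theorem~\ref{upper}}
We use throughout that $\Theta$ is large, $D\le\Theta$ and $n\ge100\log\Theta-8$.

\paragraph{Step 1: a reference chain.}
Jensen's inequality gives
\[
\av{|g|^2}\le4\log\av{e^{|g|^2/4}}\le-4\log\int e^{-|g|^2/2}\,dP\le2\int|g|^2\,dP .
\]
So the smooth field in \eqref{flow} grows at most linearly. Its flow is global and transports $q_\tau$, which solves the continuity equation. Let $\Phi_j$ be the flow from $\tau_j$ to $\tau_{j+1}+\eta$. Given the grid, the \emph{reference chain}
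\[
x_0\sim q_{\tau_0},\qquad x_{j+1}=e^{-\eta}\Phi_j(x_j)+\varsigma\cN_j
\]
has $x_j\sim q_{\tau_j}$ for all $j$. Its output has law exactly $P_{\gamma^2}$. In Steps 2--4 we apply the sampler's tests and estimators to this chain, without a cap on queries.

Let $\mathcal G$ be the event that, for all $j<J$ and all $\lambda\in\{2^{-3},\dots,2^{-n}\}$,
\begin{equation}\label{good}
\av{e^{|g|^2/4}}_j\le e^D,\qquad|\cN_j|^2\le4D,\qquad
\big\langle e^{2\lambda R-2\lambda^2(|g-\bar g|^2+\|H\|_F^2)}\big\rangle_j\le e^n .
\end{equation}
By Markov's inequality and Theorem~\ref{reg}(i), $\PP(\mathcal G^c)\le J(n+2)e^{-n}\le\Theta^{-2}$.

\paragraph{Step 2: the mass of a set.}
Define
\[
a_j=\frac{\|H_j\|_F+8\sqrt D}{\sqrt n},\qquad
b_j=\min\{b\ge8:\log\av{e^{-R/b}}_j\le n\},\qquad
F_j(A)=n+\log\frac1{\nu_j(A)} .
\]
We claim that on $\mathcal G$, simultaneously for all Borel sets $A$ with $P(A)>0$,
\begin{equation}\label{mass}
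(1-4ha_j)F_j(A)\le F_{j+1}(A)\le(1+2hb_j)F_j(A).
\end{equation}

Drop the index $j$ and put $Y=1+|g|^2/D$. Then $\av{e^{Y/4}}\le e^{5/4}$ and $|\bar g|^2+\Tr H\le4D$. Consequently, if $|\chi|\le\delta Y$ with $\delta\le1/20$, then $\log\av{e^\chi}=\av\chi+O(\delta^2)$, and tilting by $e^\chi$ moves the mean of $g$ by $O(\delta\sqrt D)$.

After time $t$ along the flow, the residual is $g(t)=e^tg-\int_0^te^{t-t'}\bar g(t')\,dt'$. Let $t\le2h$. As long as $|\bar g(t')|\le3\sqrt D$, the tilt $(|g|^2-|g(t)|^2)/2$ is $O(tDY)$, so $\bar g(t)=\bar g+O(tD^{3/2})$. By continuity this holds on all of $[0,2h]$. Therefore
\begin{equation}\label{onestep}
e^{-\eta}\Phi_j(x_j)=e^hx_j-h\bar g_j+O(h^2D^{3/2}),\qquad
g_{j+1}=e^hg_j-h\bar g_j+O(h^{5/4}\sqrt D),
\end{equation}
with errors independent of $z$. It follows that
\[
\tfrac12(|g_j|^2-|g_{j+1}|^2)=-h\,g\cdot(g-\bar g)+O(h^{5/4}DY).
\]
Normalizing gives $d\nu_{j+1}/d\nu_j=e^{hR'}$ with $|R'-R|\le Ch^{1/4}DY\le Y$. By Cauchy--Schwarz,
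\begin{equation}\label{rprime}
\log\av{e^{\lambda R'/2}}\le\tfrac12\log\av{e^{\lambda R}}+1\qquad(|\lambda|\le1/8).
\end{equation}

Since $8\le a_j\le12D$, one of the values $\lambda$ in \eqref{good} lies in $[1/(2a_j),1/a_j]$. From $|g-\bar g|^2\le2|g|^2+8D$ we get $\av{e^{2\lambda^2|g-\bar g|^2}}\le e^{32\lambda^2D}$. Cauchy--Schwarz and \eqref{good} then give
\[
\log\av{e^{\lambda R}}\le n/2+\lambda^2(\|H\|_F^2+16D)\le3n/2 .
\]
Thus $\av{e^{\lambda R'/2}}\le e^n$. Put $\delta=2h/\lambda\le4ha_j<1$. H\"older's inequality gives $\nu_{j+1}(A)\le\nu_j(A)^{1-\delta}e^{\delta n}$, which proves the left side of \eqref{mass}.

Next, \eqref{rprime} gives $\av{e^{-R'/(2b_j)}}\le e^n$. Apply Jensen's inequality twice under $\nu_j(\cdot\mid A)$:
\[
F_{j+1}(A)-F_j(A)\le h\av{-R'\mid A}\le2hb_j\log\av{e^{-R'/(2b_j)}\mid A}\le2hb_jF_j(A).
\]
This proves the right side.

\paragraph{Step 3: accuracy.}
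We show by induction that on $\mathcal G$,
\begin{equation}\label{accurate}
|\widehat g_j-\bar g_j|+\|\widehat H_j-H_j\|_F\le h .
\end{equation}
At a query the estimates are exact. Otherwise \eqref{tests} holds, and $a_k\le2\widehat a_k$ for $k<j$ by induction. Then \eqref{mass} gives $F_j\ge F_i/2$.

Let $A=\{|\phi|>e^{-7}n\}$. The second test gives $\nu_i(A)\le e^{-3n}$, and hence $\nu_j(A)\le e^{-n}$. Outside $A$, Taylor's formula gives
\[
|e^\phi-\mathsf T(\phi)|\le\exp(e^{-7}n)\,(4e^{-6})^{n/4}\le e^{-n}.
\]
The second test also gives $\|\mathsf T(\phi)\|_{L^4(\nu_i)}\le\exp(e^{-10}n)$. Moreover $\av{e^\phi}_i\ge1$, because $\av\phi_i=0$. Splitting over $A$ and its complement and using H\"older's inequality, we get
\[
\left|\frac{\av{f\,\mathsf T(\phi)}_i}{\av{e^\phi}_i}-\av f_j\right|\le2e^{-n}\|f\|_{L^4(\nu_i)}+e^{-n/2}\|f\|_{L^2(\nu_j)} .
\]
The first test implies $(j-i)h\le1$, so $|g_j|\le C(|g_i|+\sqrt D)$ by \eqref{onestep}. For $f=1,\ g_j,\ g_jg_j^T$, both norms on the right are thus at most $CD$. The left side of \eqref{accurate} is then at most $CD^2e^{-n/2}\le h$.

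\paragraph{Step 4: the number of queries.}
Work on $\mathcal G$. Let $i$ be the last query before $j$, and suppose that $h\sum_{k=i}^{j-1}(a_k+b_k)\le c_1$ for a small absolute constant $c_1$. The first test holds by \eqref{accurate}. By \eqref{mass}, $|F_j-F_i|\le4c_1F_i$.

Put $u=\log(d\nu_j/d\nu_i)$. If $A=\{\pm u>t\}$ has positive mass, then $|F_j(A)-F_i(A)|\ge t$. Hence
\[
\nu_i(|u|>t)\le2\exp\big(n-t/(4c_1)\big),
\]
and so $\|u\|_{L^n(\nu_i)}\le Cc_1n$. Since $\phi=u-\av u_i$, the second test also holds when $c_1$ is small. The number $N$ of queries therefore satisfies
\[
N\,\mathbf 1_{\mathcal G}\le1+c_1^{-1}h\sum_{k<J}(a_k+b_k).
\]

Because the grid is randomly shifted, the expectation of $h\sum_k$ is an integral over an interval of length $T=Jh\le2\log\Theta$. Theorem~\ref{reg}(ii) gives $\E\,h\sum a_k\le10T\sqrt{D/n}$. Since $\log\av{e^{-R/b}}\ge0$, the same theorem and Markov's inequality give, with $b_*=8+\sqrt{d/n}$,
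\[
\E\,h\sum b_k\le Tb_*+\int_{b_*}^\infty\frac{12dT}{nb^2}\,db\le CT\big(1+\sqrt{d/n}\big).
\]
As $n\ge\min\{r/4,d\}$, we conclude that $\E[N\mathbf 1_{\mathcal G}]\le\bar N$.

\paragraph{Step 5: comparison with the sampler.}
Both chains have Gaussian transitions with covariance $\varsigma^2I$ and means determined by the past. On $\mathcal G$, these means differ by at most $\delta_0=Ch^2D^{3/2}$, by \eqref{onestep} and \eqref{accurate}.

Introduce a third chain started from $q_{\tau_0}$. It uses the mean in \eqref{euler} when that is within $\delta_0$ of the reference mean, and it uses the reference mean otherwise. The relative entropy of the reference path law with respect to this chain is at most
\[
J\delta_0^2/(2\varsigma^2)\le CTh^{1/2}D^3\le\Theta^{-4}.
\]
On paths in $\mathcal G$, the third chain has the transition densities of \eqref{euler}. Also $\TV(q_{\tau_0},G_1)\le e^{\tau_0}\sqrt{M_2}\le\epsilon/4$. By Pinsker's inequality, the uncapped sampler and the reference chain have path laws within $\epsilon/4+2\Theta^{-2}$ in total variation.

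Under the reference law, the event $\mathcal G\cap\{N\le4\bar N/\epsilon\}$ fails with probability at most $\Theta^{-2}+\epsilon/4$. So there is a coupling under which, with probability at least $1-\epsilon$, the paths agree and this event holds. This proves the accuracy claim. The expected number of queries of the capped sampler is at most $\bar N+\epsilon\cdot4\bar N/\epsilon$. \qed

\subsection{The hard family}\label{family}
From now on $d$ is large. Let $\vol(\rho)$ be the volume of a ball of radius $\sqrt{\rho d}$, and let $\varphi_u(\rho)=(2\pi u)^{-d/2}e^{-d\rho/(2u)}$. For a periodic set $\Pi$ with $\beta$ points per unit volume, define
\[
\rho(x)=\frac{\operatorname{dist}(x,\Pi)^2}d,\qquad
\theta(x,u)=\frac1\beta\sum_{a\in\Pi}G_u(x-a),\qquad
E(x,u)=\frac{\varphi_u(\rho(x))}\beta .
\]
Thus $E$ is the contribution of a nearest centre to $\theta$.

\begin{lemma}[Centres]\label{centres}
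There is a $d\mathbb Z^d$-periodic set $\Pi$ with $d^4\le\beta\vol(2)\le2d^4$ such that, for all $x\in\R^d$ and $u\in[1/4,7/2]$,
\[
\rho(x)\le2,\qquad\big|\theta(x,u)-\mathbf 1_{u>\rho(x)}\big|\le d^6E(x,u).
\]
\end{lemma}
\begin{proof}
Place $M=\lceil d^{d+4}/\vol(2)\rceil$ independent uniform points in the torus $\mathbb T=\R^d/d\mathbb Z^d$, and let $\Pi$ be their lift. Let $N(x,\rho)$ count the centres within distance $\sqrt{\rho d}$ of $x$. For radii up to $d/3$, this count is binomial with mean $m=\beta\vol(\rho)$. By Bernstein's inequality, it deviates from $m$ by more than $(\sqrt{d^3m}+d^3)/2$ with probability at most $2e^{-cd^3}$.

Take a union bound over grids of mesh $d^{-2d}$ for $x$ and for the radius. There are $e^{O(d^2\log d)}$ such balls. Every ball of radius at most $d/4$ lies between two of them (or the empty set) whose means differ by at most $1$. Hence, for some $\Pi$, we have $|N-m|\le\sqrt{d^3m}+d^3$ for all $x$ and all $\rho\le d/16$. For larger $\rho$, both $N$ and $m$ are at most $\rho^{Cd}$. Since $m\le2d^4e^{d(\rho-2)_+/4}$, we obtain
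\[
|N(x,\rho)-\beta\vol(\rho)|\le\tfrac12d^4e^{d(\rho-2)_+/8}\qquad\text{for all }x\text{ and }\rho .
\]
In particular $N(x,2)>0$. Put $\rho_0=\rho(x)\le2$. Then
\[
\theta(x,u)=\frac d{2u}\int_{\rho_0}^\infty\frac{N(x,\rho)}\beta\varphi_u(\rho)\,d\rho,\qquad
1=\frac d{2u}\int_0^\infty\vol(\rho)\varphi_u(\rho)\,d\rho .
\]
Replacing $N/\beta$ by $\vol$ in the first formula costs at most $d^4E/(1-u/4)\le8d^4E$.

The function $\vol\cdot\varphi_u$ increases up to $u$ and decreases afterwards. Its logarithmic derivative is at most $-d/(4u)$ beyond $2u$. So its integral over $[0,\rho_0]$ when $u>\rho_0$, or over $[\rho_0,\infty)$ when $u\le\rho_0$, is at most $C\vol(\rho_0)\varphi_u(\rho_0)\le Cd^4E$. The lemma follows.
\end{proof}

Fix this set, translated so that $\rho$ is maximal at $0$. We record four facts for variances in $[1/4,7/2]$.
\begin{itemize}
\item[(E1)] We have $e^{-Cd}\le E\le e^{Cd}$. Changing $(x,u)$ by $O(1/d)$ changes $E$ by a bounded factor. The function $\rho$ is $\sqrt{8/d}$-Lipschitz.
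\item[(E2)] If $u\le2$, then $\theta\le2d^6E$. Indeed, when $u>\rho(x)$, Stirling's formula gives $E\ge\vol(u)\varphi_u(u)/(2d^4)\ge d^{-5}$.
\item[(E3)] If $u'$ lies between $\rho(x)$ and $u$, then $E(x,u)\le E(x,u')e^{-d(u-u')^2/50}$. This follows from $\partial_u\log E=d(\rho(x)-u)/(2u^2)$.
\item[(E4)] Balls of radius $\sqrt{\rho(0)d}$ around $\Pi$ cover $\R^d$, so $\beta\vol(\rho(0))\ge1$. Hence $\rho(0)=2-o(1)$ and $E(0,u)\le\PP(u|\cN|^2\le2d)$. It follows that $\theta(0,u)\le2d^6$, and that $\theta(0,u)\in[1/2,2]$ for $u\ge2.1$.
\end{itemize}
Distant periodic copies are negligible:
\begin{equation}\label{images}
\sum_{j\in\mathbb Z^d\setminus\{0\}}G_u(x-dj)\le e^{-cd^2}\qquad\text{for }x\in[-d/2-1,\,d/2+1]^d .
\end{equation}

\paragraph{The perturbation.}
Let $\mathcal V=\{1/2+j/d:0\le j\le d\}$, and write $v^+=v+1/d$. Consider vectors $\xi=(\xi_{a,v,\alpha})$ indexed by $a\in\Pi/d\mathbb Z^d$, $v\in\mathcal V$ and multi-indices $|\alpha|\le2d$. There are $e^{O(d\log d)}$ indices. Define
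\[
p_{a,v}(z)=\sum_\alpha\xi_{a,v,\alpha}\,d^{-10(|\alpha|+1)}z^\alpha,\qquad
\Xi_v(\xi;x,s)=\frac1\beta\sum_{a\in\Pi}\big((p_{a,v}G_v)*G_s\big)(x-a),
\]
and put $\Xi=\sum_v\Xi_v$. Since
\[
\sum_\alpha d^{-10|\alpha|}|z^\alpha|\le(1+d^{-10}|z|_1)^{2d}\le e^{1+|z|^2/(10d)},
\]
we have
\begin{equation}\label{dominate}
|p_{a,v}|\,G_v\le d^{-9}\max_\alpha|\xi_{a,v,\alpha}|\,G_{v^+} .
\end{equation}
For $u=v^++s$, fact (E2) at variance $u/2$ gives
\[
\beta^{-2}\sum_{a\in\Pi}G_u(x-a)^2=E(x,u)^2\,\frac{\theta(x,u/2)}{E(x,u/2)}\le2d^6E(x,u)^2 .
\]
Apply Cauchy--Schwarz over $\Pi/d\mathbb Z^d$, and use \eqref{images} and (E1). This yields
\begin{equation}\label{ltwo}
|\Xi_v(\xi;x,s)|\le|\xi|\,E(x,v+s)\qquad(1/4\le s\le7/4).
\end{equation}

\paragraph{The targets.}
Let $\mathcal W$ be a maximal arithmetic progression in $\mathcal V\cap[3/4,5/4]$ with step $\omega_0=\lceil100\sqrt{d\log d}\,\rceil/d$. Then $|\mathcal W|\ge1/(3\omega_0)$. For $w\in\mathcal W$ define
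\begin{gather*}
L_v=\theta(x,v^++s)+\Xi_v(\xi;x,s),\qquad m_w=(d-1)\big(d^{10}+\#\{v\in\mathcal V:v\ge w\}\big),\\
U^0=d^{10}+\sum_vL_v,\qquad U^w=U^0+(d-1)\sum_{v<w}L_v+m_w\theta(x,w+s).
\end{gather*}
These functions are periodic in $x$ and affine in $\xi$. They are also \emph{caloric}, meaning that $\partial_sU=\frac12\Delta_xU$. The choice of $m_w$ gives
\begin{equation}\label{gauge}
U^w-d\cdot U^0=m_w\big(\theta(x,w+s)-1\big)-(d-1)\sum_{v\ge w}(L_v-1).
\end{equation}
Let $\mathcal F_d$ consist of the laws
\[
\mu_{w,\xi}\propto G_1(x)\,U^w(x,1/2),\qquad w\in\mathcal W,\quad|\xi|_\infty\le d .
\]
For such $\xi$, \eqref{dominate} gives $|L_v/\theta(x,v^++s)-1|\le d^{-8}$ for all $s\ge0$. In particular $1\le U^w(\cdot,0)\le e^{Cd}$.

\begin{proof}[Proof of Theorem~\ref{lower}(i)]
Let $Y$ have density proportional to $U^w(\cdot,0)G_{3/2}$. Completing a square shows that $\mu_{w,\xi}=P_{1/3}$ for $Z=2Y/3$. The density of $Y$ is at most $e^{Cd}G_{3/2}$, so $\E e^{|Y|^2/6}\le e^{Cd}$ and $\E|Z|^4\le Cd^2$.

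For the same reason, a vector $Y'$ with density proportional to $U^w(x+\cdot,0)G_{1/2}$ has $\E|Y'|^2\le Cd$. Up to a constant, $\psi=\log U^w(\cdot,1/2)$. So $\nabla\psi(x)=2\E Y'$ and $\nabla^2\psi(x)=4\operatorname{Cov}Y'-2I$, which gives \eqref{gtail}.
\end{proof}

For $b\ge0$ we have
\[
(\mu_{w,\xi}*G_b)(x)\propto G_{1+b}(x)\,U^w\Big(\frac x{1+b},\ \frac12+\frac b{1+b}\Big).
\]
We may therefore regard a query as a point $y=(x,s)\in\mathbb T\times[1/2,3/2]$. Its answer is determined by any positive multiple of the jet $\Jet_yU^w$, where $\Jet_yf=(\partial_x^\alpha f(y))_{|\alpha|\le r}$.

\begin{lemma}[A sample reveals $w$]\label{reveal}
Let $\mu_w^*\propto G_1(x)\theta(x,w+1/2)$. Every $\mu_{w,\xi}\in\mathcal F_d$ satisfies $\TV(\mu_{w,\xi},\mu_w^*)\le6/d$. Moreover,
\[
\mu_w^*\big(|\rho-w-\tfrac12|\ge\omega_0/2\big)\le1/d .
\]
\end{lemma}
\begin{proof}
We have $\int G_1\theta(\cdot,u)=\theta(0,u+1)$. By (E4), the last term of $U^w$ has mass at least $d^{11}/3$ against $G_1$. The other terms have total mass at most $2d^{10}$. This proves the first claim.

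Put $u=w+1/2$ and $u_\pm=u\pm\omega_0/2$. By (E2) and (E4),
\[
\int\frac{E(x,u_\pm)}{E(x,u)}\,d\mu_w^*\le4d^6\,\theta(0,u_\pm+1)\le8d^6 .
\]
If $\rho(x)\ge u_+$ or $\rho(x)\le u_-$, the corresponding ratio is at least $d^{50}$ by (E3). Markov's inequality finishes the proof.
\end{proof}

Attach to $y=(x,s)$ a label, a scale and a factor:
\[
\ell(y)=\max\{\rho(x)-s,\tfrac12\},\qquad S(y)=E(x,\ell(y)+s),\qquad
\kappa_w(y)=\begin{cases}1,&\ell(y)\ge w,\\ d,&\ell(y)<w.\end{cases}
\]
The label is $2$-Lipschitz and lies in $[1/2,3/2]$. Let $O(y)$ be the space-time ball of radius $1/d$ around $y$. By (E1) and (E3), for $v\in\mathcal V$ and $(x',s')\in O(y)$,
\begin{equation}\label{decay}
E(x',v+s')\le C\,S(y)\,e^{-d(v-\ell(y))^2/50}.
\end{equation}

\begin{lemma}[Small remainder]\label{signal}
If $|\ell(y)-w|\ge\omega_0/2$ and $|\xi|\le1$, then on $O(y)$,
\[
\big|U^w/\kappa_w(y)-U^0\big|\le d^{20}S(y)\,e^{-d(\ell(y)-w)^2/50}.
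\]
\end{lemma}
\begin{proof}
If $\ell(y)>w$, use the definition of $U^w-U^0$. Throughout $O(y)$, every variance in it is at most $\rho$. If $\ell(y)<w$, use \eqref{gauge}, in which every variance exceeds $\rho$. In both cases, each $v$ that occurs has $|v-\ell(y)|\ge|w-\ell(y)|$. Bound the terms by Lemma~\ref{centres}, \eqref{ltwo} and \eqref{decay}, and use $m_w\le2d^{11}$.
\end{proof}

\subsection{Masking by interpolation}
We need an interior estimate with explicit dependence on $d$. Suppose $f$ is caloric and $|f|\le1$ on $\{|x|\le\delta,\ -\delta^2\le s\le0\}$. On the half $x_1\ge0$, the maximum principle bounds the odd part of $f$ in $x_1$ by the caloric function
\[
\delta^{-2}\big(|x|^2-s+(d+1)x_1(\delta-x_1)\big).
\]
Hence $|\partial_1f(0,0)|\le(d+1)/\delta$. Iterating with $\delta=d^{-4}$ and using $\partial_s=\frac12\Delta$ gives the following fact.
\begin{itemize}
\item[(I)] If $f$ is caloric and $|f|\le1$ on a ball of radius $d^{-2}$, then its partial derivatives of order $l\le2d$ are at most $d^{Cl}$ on the concentric ball of half the radius.
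\end{itemize}
For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients.

\begin{lemma}[One shell]\label{local}
Let $v\in\mathcal V$, and let $y_j=(x_j,s_j)\in\R^d\times[1/2,3/2]$ for $1\le j\le n$. Assume $m:=n(r+1)\le d$, $|x_j|\le d^2$ and $|x_1|^2\le2d$. Let $1\in B\subset\{1,\dots,n\}$, with
\[
|y_i-y_1|\le d^{-4},\qquad|y_i-y_j|\ge d^{-5}\qquad(i\in B,\ j\notin B).
\]
Let $f$ be caloric on $O(y_1)$ with $|f|\le G_{v+s_1}(x_1)$. Then there is a polynomial $p$ with $\deg p\le2m$ and $\|p\|_1\le d^{Cm}$ such that the jet of $(pG_v)*G_s$ at $y_j$ equals $\Jet_{y_j}f$ for $j\in B$, and is zero for $j\notin B$.
\end{lemma}
\begin{proof}
Since $n<d$, we may rotate so that every $x_j$ has last coordinate zero. Rotating back multiplies $\|p\|_1$ by at most $d^{m}$.

\emph{Removing the Gaussian factor.} Put $(X,T)=\Psi(x,s)=\frac v{v+s}(x,s)$ and $Y_j=\Psi(y_j)$. Completing a square gives
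\begin{equation}\label{appell}
\big((pG_v)*G_s\big)(x)=G_{v+s}(x)\,(p*G_T)(X).
\end{equation}
Define $F$ by $f(x,s)=G_{v+s}(x)F(X,T)$. Direct differentiation shows that $F$ is caloric; this is the Appell transform. On the regions concerned, the derivatives of $\Psi$ and $\Psi^{-1}$ are $O(1+|x|)$. Hence $|F|\le C$ on the ball of radius $d^{-2}$ around $Y_1$. Also $|Y_i-Y_1|\le d^{-3}$ and $|Y_i-Y_j|\ge d^{-8}$ for $i\in B$ and $j\notin B$.

\emph{Cutting off.} Take the indicator of the $d^{-9}$-neighbourhood of $\{Y_i:i\in B\}$. Convolve it $2d$ times with a smooth product probability density on a centred cube of side $d^{-12}$, and call the result $\chi$. By (I), the derivatives of $\chi F$ of order $l\le2d$ are at most $d^{C(l+1)}$. This function equals $F$ near $Y_j$ for $j\in B$, and it vanishes near the other $Y_j$.

\emph{Interpolating.} Restrict $\chi F$ and $\partial_{X_d}(\chi F)$ to the hyperplane $X_d=0$. Let $K_0$ and $K_1$ be their interpolants from Proposition~\ref{kerg}, with each $Y_j$ listed $r+1$ times. They have degree less than $m$, and the integral formula gives $\|K_0\|_1+\|K_1\|_1\le d^{Cm}$. This bound needs no separation between the points of $B$.

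\emph{Extending.} Let $\mathcal L=2\partial_T-\sum_{i<d}\partial_{X_i}^2$, and define
\[
K=\sum_{l=0}^{m-1}\Big(\frac{X_d^{2l}}{(2l)!}\mathcal L^lK_0+\frac{X_d^{2l+1}}{(2l+1)!}\mathcal L^lK_1\Big).
\]
Then $\partial_{X_d}^2K=\mathcal LK$, so $K$ is caloric. Moreover $\deg K\le2m$ and $\|K\|_1\le d^{Cm}$.

Near each $Y_j$ the difference $K-\chi F$ is caloric. Its value and its normal derivative on $X_d=0$ have vanishing tangential derivatives up to order $r$ at $Y_j$. Replacing $\partial_{X_d}^2$ by $\mathcal L$ shows that all its space derivatives up to order $r$ vanish there. Take $p=K(\cdot,0)$, so that $K(\cdot,T)=p*G_T$. For fixed $s$ the map $x\mapsto X$ is linear, so \eqref{appell} gives the required jets.
\end{proof}

Let $A_1$ be a large absolute constant, fixed in the next proof. Put
\[
\omega=\sqrt{450A_1r\log d/d}\ \ge\ \omega_0,\qquad k(y)=|\ell(y)-w|/\omega .
\]
Call a finite set of queries \emph{$w$-sparse} if, for every $t\ge0$, at most $t$ of them have $k(y)\le t$. In particular, all of them have $k(y)\ge1$. Subsets of a sparse set are sparse.

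In a set of at most $d$ queries, join two points if their distance in $\mathbb T\times\R$ is at most $d^{-5}$. Call the connected components \emph{clusters}. Each has diameter at most $d^{-4}$. Choose a point $y_B$ in each cluster $B$, and write $k_B=k(y_B)$. For a family $f=(f_B)$ of bounded caloric functions on the balls $O(y_B)$, set
\[
\|f\|_*=\max_B\ d^{A_1rk_B}\,\frac{\sup|f_B|}{S(y_B)} .
\]

\begin{lemma}[All shells]\label{global}
Consider a $w$-sparse set of at most $d/(r+1)$ distinct queries. For every such family $f$ there is a vector $\zeta$ with $|\zeta|\le d^{-20r}\|f\|_*$ such that $\Jet_y\Xi(\zeta)=\Jet_yf_B$ for every cluster $B$ and every $y\in B$.
\end{lemma}
\begin{proof}
Fix $B$. Call a cluster $B'$ \emph{near} if $k_{B'}\le2k_B$, and \emph{far} otherwise. Queries in near clusters have $k(y)\le3k_B$, so there are at most $3k_B$ of them.

Let $a$ be a centre nearest to the spatial part of $y_B$, and choose $v\in\mathcal V$ within $1/d$ of $\ell(y_B)$. Lift each near cluster so that its chosen point has spatial part in $a+[-d/2,d/2]^d$. Apply Lemma~\ref{local} to the near clusters and a multiple of $\beta f_B$, with the origin at $a$. By (E1), this gives a vector $\zeta_B$, supported on the indices $(a,v,\cdot)$, with
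\[
|\zeta_B|\le d^{(C_2-A_1)rk_B}\|f\|_* .
\]
The absolute constant $C_2$ includes the cost of the weights $d^{10(|\alpha|+1)}$, and it does not depend on $A_1$. Take $A_1=C_2+30$.

The term of $\Xi(\zeta_B)$ centred at $a$ has the jets of $f_B$ on $B$, and zero jets on the other near clusters. Two kinds of error remain.
\begin{itemize}
\item On a near cluster $B'$, including $B$ itself, the periodic copies of $a$ contribute at most $|\zeta_B|e^{-cd^2}$, by \eqref{images} and \eqref{dominate}. Since $\omega k_{B'}\le1$, we have $S(y_{B'})d^{-A_1rk_{B'}}\ge e^{-Cd}$.
\item On a far cluster $B'$, we have $|v-\ell(y_{B'})|\ge\omega k_{B'}/3$. By \eqref{ltwo} and \eqref{decay}, the whole of $\Xi(\zeta_B)$ is at most $C|\zeta_B|S(y_{B'})d^{-A_1rk_{B'}^2}$.
\end{itemize}
In both cases the error is caloric on $O(y_{B'})$, and it is bounded there by $C|\zeta_B|S(y_{B'})d^{-A_1rk_{B'}}$.

Now sum over $B$. The jets of $f$ equal those of $\Xi(\sum_B\zeta_B)+f'$, where $f'$ is another caloric family and
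\[
\sum_B|\zeta_B|\le d^{1-30r}\|f\|_*,\qquad\|f'\|_*\le C\sum_B|\zeta_B|\le\tfrac12\|f\|_* .
\]
Repeat the construction with $f'$, and so on. The jets of the residuals tend to zero by (I). The coefficient vectors form a geometrically convergent series whose sum is the required $\zeta$.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}(ii)}
Put $Q=\lfloor1/(2100\omega)\rfloor$. If $Q\ge1$, then $Q(r+1)\le d$. We first consider a sampler with at most $Q$ queries. By discarding repetitions and padding, we may assume that it makes exactly $Q$ distinct queries.

Let $\xi$ be a standard Gaussian vector. In experiment $\PP^0$, a query $y$ is answered by $\Jet_yU^0$. In experiment $\PP^w$, it is answered by $\Jet_yU^w/\kappa_w(y)$. In both, the sampler is fed the logarithmic derivatives computed from this jet, or zeros if the function value is not positive. When $|\xi|_\infty\le d$, the second experiment is exactly a run on $\mu_{w,\xi}$. This condition holds with probability $1-o(1)$.

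\paragraph{Step 1: fixed queries.}
Fix a $w$-sparse list of queries. The stacked answers in the two experiments have the form
\[
o_0+\mathsf A\xi\qquad\text{and}\qquad o_0+b+(\mathsf A+\mathsf B)\xi ,
\]
where $\mathsf A\xi$ lists the jets of $\Xi(\xi)$. Their dimension is $n_*\le d(d+1)^r\le d^{3r}$.

The matrix $\mathsf A$ is surjective. To see this, note that for distinct points $(x_i,s_i)$, the functions $z^\alpha e^{z\cdot x_i+s_i|z|^2/2}$ of $z$ are linearly independent, by comparison of their growth along a generic ray. So combinations of the caloric functions $e^{z\cdot x+s|z|^2/2}$ realize arbitrary jets on each cluster, and Lemma~\ref{global} applies.

The factor $\kappa_w$ is constant on each cluster. For $|\xi|\le1$, Lemma~\ref{signal} bounds $f_B=U^w/\kappa_w(y_B)-U^0$ by $d^{20-9A_1rk_B^2}S(y_B)$, so $\|f\|_*\le1$. By Lemma~\ref{global}, $b+\mathsf B\xi=\mathsf A\zeta$ for some $\zeta$ with $|\zeta|\le\delta:=d^{-20r}$.

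Put $\Gamma=(\mathsf A\mathsf A^T)^{-1/2}$. Then $\Gamma\mathsf A$ has orthonormal rows, and we have shown that $|\Gamma b|\le\delta$ and $\|\Gamma\mathsf B\|\le2\delta$. For an answer vector $o$, write $\tilde o=\Gamma(o-o_0)$. In the first experiment $\tilde o$ is standard Gaussian. In the second it is Gaussian, with mean of norm at most $\delta$ and covariance between $(1-2\delta)^2I$ and $(1+2\delta)^2I$. The ratio of the second density to the first is thus at least
\begin{equation}\label{ratio}
\exp\big(-C\delta(n_*+|\tilde o|^2)\big)\ge1-1/d\qquad\text{whenever }|\tilde o|^2\le d^{4r}.
\end{equation}

\paragraph{Step 2: adaptive queries.}
We use the standard conditioning argument for adaptive linear information under a Gaussian prior~\citep{traub}. Fix the sampler's internal randomness. Each query is then a function of the earlier answers. So the conditional law of $\xi$, given those answers, is the Gaussian law conditioned on the corresponding affine equations, just as if the queries had been fixed.

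Consider a transcript whose query list is $w$-sparse. All its prefixes are sparse, so each successive answer has a conditional density. The product of these densities is the Gaussian density of Step 1 for that list. Hence \eqref{ratio} also holds for adaptive transcripts.

Under $\PP^0$, the quantity $|\tilde o|^2$ is the squared norm of the projection of $\xi$ onto the span of the measured functionals. Each query adds to this projection a conditionally standard Gaussian vector in an orthogonal subspace. So the squared norm has mean at most $n_*$, and it exceeds $d^{4r}$ with probability at most $1/d$. For every event $\mathcal E$ concerning the output, we conclude that
\begin{equation}\label{transfer}
\PP^w(\mathcal E)\ge\PP^0\big(\mathcal E\cap\{\text{the queries are $w$-sparse}\}\big)-2/d .
\end{equation}
This is trivially true when $Q=0$.

\paragraph{Step 3: most values of $w$ are missed.}
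Fix any $Q$ queries. If they are not $w$-sparse, then for some integer $n\ge1$ the interval $[w-n\omega,w+n\omega]$ contains at least $n$ of their labels. By Vitali's lemma, there are disjoint such intervals whose triples cover all these values of $w$. Their integers $n$ sum to at most $Q$. So the exceptional $w\in\mathcal W$ number at most $7Q\omega/\omega_0$, which is a fraction at most $21Q\omega\le0.01$ of $\mathcal W$.

Let $\mathcal E_w=\{|\rho(\widehat X)-w-1/2|\ge1/400\}$. For any fixed output, this event fails for a fraction at most $0.015+o(1)$ of $\mathcal W$. The experiment $\PP^0$ does not depend on $w$. Averaging \eqref{transfer} over $w$ therefore gives a pair $(w,\xi)$, with $|\xi|_\infty\le d$, for which $\mathcal E_w$ has probability at least $0.96$.

\paragraph{Step 4: conclusion.}
Now let a sampler make at most $1/(21000\omega)$ expected queries on every target in $\mathcal F_d$. This quantity is $c\sqrt{d/(r\log d)}$. Stopping the sampler after $Q$ queries changes its output with probability at most $0.1$. So on some target $\mu=\mu_{w,\xi}$, its output satisfies $\mathcal E_w$ with probability at least $0.86$.

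By Lemma~\ref{reveal}, a true sample has $|\rho-w-1/2|<\omega_0/2=o(1)$ with probability at least $1-7/d$. This gives the total variation bound. The function $\min\{|\rho-w-1/2|,1/400\}$ is $\sqrt{8/d}$-Lipschitz, and its means under the two laws differ by at least $0.8/400$. Hence $W_1(\widehat X,\mu)\ge\sqrt d/2000$. \qed

\subsection{Proof of Proposition~\ref{energy}}
Let $\bar U$ be the known function $U^0$ at $\xi=0$. By (E1), $\bar U(y)\ge cS(y)$. For $|\xi|_\infty\le d$, the function $U^w$ is within a factor $1\pm d^{-8}$ of its value at $\xi=0$. Lemma~\ref{signal} at $\xi=0$ therefore gives
\[
U^w(y)/\bar U(y)=(1+o(1))\,\kappa_w(y)\qquad\text{whenever }|\ell(y)-w|\ge\omega_0/2 .
\]
A density evaluation at $x$ gives this ratio at $y=(x,1/2)$, up to one unknown constant. Calibrate the constant at a point of $\Pi$, where $\kappa_w=d$.

By (E4) and continuity, every label in $[1/2,5/4]$ occurs at some point $(x,1/2)$. One evaluation at a label midway between consecutive elements of $\mathcal W$ thus tells on which side $w$ lies. Binary search finds $w$ in $O(\log d)$ evaluations. Output a sample from the known law $\mu_w^*$, and apply Lemma~\ref{reveal}. \qed

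\subsection{Proof of Corollaries~\ref{optimal} and~\ref{bounded}}
The lower bounds follow from Theorem~\ref{lower}. For the upper bounds in total variation, use Theorem~\ref{upper} when $r\ge200\log\Theta$. In the remaining case of Corollary~\ref{optimal}, use Proposition~\ref{cited} after a constant rescaling. There $r\le C\log d$, so $\sqrt d\log^6d\le C\sqrt{d/r}\log^7d$.

To pass to $W_2$, let $X\sim P_{\gamma^2}$ and suppose $\TV(\widehat X,X)\le\epsilon$. Project the output onto the ball of radius $b$ around the origin. A maximal coupling and the triangle inequality bound its $W_2$ error by
\[
2b\sqrt\epsilon+(\E|X|^4)^{1/2}/b .
\]
Take $b=4(\E|X|^4)^{1/2}/\epsilon_0$, with the moment replaced by its known upper bound, and take $\epsilon=\min\{1,(\epsilon_0/(8b))^2\}$. The error is then at most $\epsilon_0/2$. In Corollary~\ref{optimal}, this choice gives $\log\Theta=O(\log d)$. In Corollary~\ref{bounded}, take also $\gamma=\epsilon_0/(2\sqrt d)$. Then $W_2(P_{\gamma^2},P)\le\epsilon_0/2$ and $\log\Theta=O(\Lambda)$. \qed

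\section{Conclusion and future directions}\label{conclusion}
Up to logarithmic factors, $\sqrt{d/r}$ exact queries of order $r$ are necessary and sufficient for sampling Gaussian-smoothed data. The same scale $\sqrt{r/d}$ appears in both proofs. It is the time over which $r$ posterior moments predict the flow, and it is roughly the range of shell variances that one query can inspect. Several questions are not settled here.
\begin{itemize}
\item \emph{Logarithmic factors.} For $r\ge C\log d$, the two bounds differ by a factor $\log^{3/2}d$.
\item \emph{Inexact derivatives.} It would be useful to know how accurate the derivatives must be for the saving of $\sqrt r$ to survive.
\item \emph{Compact support and noise levels.} Our lower bound counts queries and uses sub-Gaussian data. The question of \citet{wangzhang}, read literally, counts distinct noise levels for data in a cube.
\item \emph{Density queries.} Proposition~\ref{energy} concerns one family. It does not determine the worst-case complexity when the oracle also returns the log-density.
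\end{itemize}

\end{document}
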